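# Local Minima Are Nearly Optimal in High-Dimensional Similarity Caching with Gaussian or Spherical Requests

Claude

*Autonomous unpublished manuscript*

***Abstract*—A similarity cache answers a request with the closest of its $k$ objects. The policy GRADES selects these objects by stochastic gradient descent in the embedding space. It is only known to approach critical points of the expected cost, and these can be far from optimal. We show that, for squared Euclidean dissimilarity and two basic request models, every local minimum is nearly optimal. For isotropic Gaussian requests in $\mathbb R^d$ and no miss threshold, each local minimum obtains a $1-o(1)$ fraction of the optimal gain (the saving over storing only the mean) when $k\to\infty$ and $\log k=o(d)$. It obtains a universal constant fraction for all $k\ge2$ and all $d$. For uniform requests on the sphere, where one object covers a fraction $\alpha<1/2$ of the requests, no cache has hit ratio above $k\alpha$. There, each local minimum has hit odds at least $k\alpha(\alpha/k)^{o(1)}$ when $k/\alpha\to\infty$ and $\log(k/\alpha)=o(d)$. With a continuous catalog and learning rates proportional to $t^{-\gamma}$, $1/2<\gamma<1$, the cost of the basic GRADES iteration converges almost surely, from any distinct initial objects, to the cost of a state with these guarantees.**

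## I. Introduction

Retrieval and recommendation systems often accept an approximate answer in exchange for a shorter delay. A *similarity cache* exploits this tolerance by replying with the most similar object that it stores [2], [3]. Requests and objects are usually vectors in a high-dimensional space, so managing the cache amounts to placing $k$ points in that space.

Sabnis et al. [1] proposed to place them by gradient descent. Their policy, GRADES, moves the object that serves a request slightly toward that request. They proved that the gradient of the expected cost vanishes in the limit. They also observed good performance in dimensions 100 and 200, where they had reasons to expect gradient methods to fail.

A vanishing gradient says little about performance. Suppose that requests are standard Gaussian and $d\gg\log k$. The best cache saves about $2\log k$ in squared distance, compared with storing only the mean. Yet an optimal scalar quantizer placed along a line is a critical point that saves less than $1$, however large $k$ is. That state is a saddle. The question is whether gradient descent can also be trapped in a bad *local minimum*. Without a miss threshold, this is the local optimum problem of $k$-means and vector quantization.

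This paper answers the question for squared Euclidean dissimilarity and two request models.

- **Gaussian requests, no threshold.** If the law is isotropic, $k\to\infty$ and $\log k=o(d)$, every local minimum saves $(2-o(1))\log k$. This is the saving allowed by Shannon's rate–distortion bound. The result extends to covariances whose largest eigenvalue is nearly attained in many more than $\log k$ directions.
- **All cache sizes.** In the isotropic case, every local minimum obtains a universal constant fraction of the optimal saving, for all $k\ge2$ and all $d$.
- **Uniform requests on the sphere.** Let one object cover a fraction $\alpha<1/2$ of the requests. A constant hit ratio needs order $1/\alpha$ objects. For fixed $\delta>0$, every local minimum with $k\ge\alpha^{-1-\delta}$ has hit ratio $1-o(1)$, provided that $k\to\infty$ and $\log k=o(d)$.

We also prove that in both models the basic GRADES iteration, with suitable learning rates and a continuous catalog, almost surely attains these guarantees in the limit. It needs no restarts, swaps or added noise.

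Sect. II discusses related work, Sect. III defines the models, and Sect. IV states the guarantees. The proofs are in the appendices.

## II. Related Work

Neglia, Garetto and Leonardi [4] showed that optimal similarity caching is NP-hard. They gave a popularity-oblivious policy that reaches local optima under standard approximations, and an annealing policy that reaches global optima for a finite catalog with known popularities. Mirror ascent yields a $1-1/e$ guarantee, but its state has one coordinate per catalog object [5]. GRADES [1] keeps only $k$ vectors, and its analysis does not compare the limit with the optimum.

Without a threshold, our cost is Lloyd's quantization error [6]. Convergence to critical points is known for online $k$-means [7] and for Lloyd's algorithm [8], under regularity assumptions. In dimension one, a log-concave density has a unique local optimum [9]. Multiple local optima for vector quantizers were reported by Gray and Karnin [10].

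The closest works on the landscape describe the structure of local minima for well-separated mixtures [11] and in Banach spaces [12], or bound the error of an equal-mass variant of Lloyd's algorithm from a well-spread initialization [13]. On finite, noisy, high-dimensional samples, almost every balanced partition can be a fixed point of Lloyd's algorithm [14]. We instead study the expected cost, which is what an online cache descends. Random codes attain the first-order benchmarks used here [15]. We know of no earlier result showing that *all* local minima attain them.

Several ingredients have precedents. The function $Z_T$ in App. A is analogous to the one in the optimality conditions of rate–distortion theory [16]. A link between cluster covariance and a critical temperature appears in deterministic annealing [17]. Caplin and Nalebuff [18] applied Prékopa's theorem to the mass of a choice region as a function of price. Our convergence proof builds on the avoidance of unstable points [19] and on the idea of comparing two trajectories [20].

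## III. Problem Definition

Requests $x_1,x_2,\dots$ are i.i.d. The cache state is $\mathbf y=(y_1,\dots,y_k)$, and the dissimilarity cost is $|x-y|^2$. As in the convergence analysis of [1], every admissible position is a catalog object and update costs are ignored. The *cell* $V_i$ is the set of requests served by $y_i$.

**Gaussian model.** Requests have law $\lambda=N(0,\Sigma)$, where $\Sigma$ has eigenvalues $1=\sigma_1^2\ge\dots\ge\sigma_d^2>0$. Objects lie in $\mathbb R^d$, and the cache serves every request. The expected cost and the *gain* are
$$\mathcal C(\mathbf y)=\mathbb E\min_j|x-y_j|^2,\qquad \mathcal G(\mathbf y)=\operatorname{tr}\Sigma-\mathcal C(\mathbf y).$$
Let $\mathcal G^*$ be the optimal gain, and put
$$\psi(x)=\max_j\big(x\cdot y_j-|y_j|^2/2\big).\tag{1}$$
Then $\mathcal G=2\,\mathbb E\psi$. Bounding the maximum of exponentials by their sum gives
$$\mathbb E e^{\psi}\le k,\qquad\text{and hence}\qquad \mathcal G^*\le\min\{2\log k,\operatorname{tr}\Sigma\}.\tag{2}$$

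**Spherical model.** Requests are uniform on the unit sphere of $\mathbb R^d$, $d\ge3$, and objects lie on the same sphere. A request is a hit if $\max_jx\cdot y_j\ge\tau$, where $0<\tau<1$. A miss incurs the retrieval cost $C_r=2-2\tau$, so
$$\mathcal C(\mathbf y)=\mathbb E\min\Big\{C_r,\ \min_j|x-y_j|^2\Big\}.$$
Write $\alpha(s)=\Pr(x\cdot y_1\ge s)$. The number $\alpha=\alpha(\tau)$ is the *approximability* of [1]. The hit ratio $h$ of any state satisfies $\alpha\le h\le k\alpha$. We also allow this model without a threshold, in which case $\alpha=h=1$.

**Stable states.** In both models, $\mathcal C$ is twice continuously differentiable at states with distinct objects. Its gradient is an integral over the cells, and differentiating again gives surface integrals over their boundaries (see [21]). These integrals are continuous because different boundary pieces of a cell overlap in sets of zero surface measure.

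A state is *stable* if its objects are distinct, its gradient is zero and its Hessian is positive semidefinite. Every local minimum is stable, since separating two equal objects strictly reduces the cost.

**The error parameter.** Put $L=\log k$ in the Gaussian model. In the spherical model put $L=\log(k/\alpha)$ and $\Sigma=I$. For $L\ge3$, define
$$\varepsilon=\min_{1\le r\le d}\Big\{1-\sigma_r^2+\sqrt{L/r}\Big\}+\sqrt{\frac{\log L}{L}}.\tag{3}$$
Any statement involving $\varepsilon$ assumes $L\ge3$. If $\Sigma=I$, then $\varepsilon\to0$ exactly when $L\to\infty$ and $L=o(d)$.

Unless stated otherwise, $c$ and $C$ denote positive universal constants whose values may change between occurrences.

## IV. Guarantees for Gradient-Based Caching

### A. One Object Certifies the Whole Cache

For a convex function $\psi$ and a point $b$, put
$$\psi_b(x)=\psi(x)-x\cdot b+|b|^2/2.$$
For the function (1), $2\psi_b(x)$ is the extra cost of serving $x$ with $b$ instead of the best cached object.

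**Lemma IV.1.** *Let $x\sim\lambda=N(0,\Sigma)$, let $L\ge3$, and let $\psi$ be convex and Lipschitz. Let $a$ be a point such that $\psi_a\ge0$ and $V=\{\psi_a=0\}$ has mass $m>0$. Write $u=x-a$ and $K_t=\{\psi_a\le t\}$. Assume:*

*(A1) $\mathbb E[x\mid V]=a$.*

*(A2) For each unit vector $e\perp a$, the right derivative of $t\mapsto\int_{K_t}(u\cdot e)^2\,d\lambda$ at $0$ is at most $m$.*

*(A3) $\mathbb E\psi_a(a+z)\le3sL$ for each $s>0$ and each centered Gaussian vector $z$ with covariance at most $sI$.*

*If $\varepsilon\le c$, then*
$$\mathbb E e^{-\psi(x)}\le m^{1-C\varepsilon}e^{C\varepsilon L}.$$

In our applications, (A1) and (A2) are the first- and second-order conditions for one object, and (A3) holds for every cache. The lemma then says that if one stable object serves few requests, the cache as a whole serves almost all requests well. Some object always serves at most a fraction $1/k$ of the requests, so the lemma gives a global guarantee.

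The proof, in App. A, has three steps. Stability limits the initial growth of the enlarged cells $K_t$, and log-concavity extends this limit to all $t$. An entropy argument shows that the resulting growth rate is at most $1+O(\varepsilon)$. At that rate, the logarithm of a smoothed cell mass is nearly concave in the object's position, so information at $a$ transfers to the origin.

### B. Quality of Stable States

**Theorem IV.2.** *In the Gaussian model, suppose that $\varepsilon\le c$. Every stable state $\mathbf y$ satisfies*
$$\mathcal G(\mathbf y)\ge(1-C\varepsilon)\,2\log k\ge(1-C\varepsilon)\,\mathcal G^*.$$
*Each of its objects serves at least a fraction $k^{-1-C\varepsilon}$ of the requests. Moreover, for every other state $\mathbf y'$ with $k$ objects and every $t>0$,*
$$\Pr\Big(\min_j|x-y_j|^2-\min_j|x-y'_j|^2\ge C\varepsilon\log k+4t\Big)\le e^{-t}.$$

For isotropic requests, a constant factor holds with no relation between $k$ and $d$.

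**Theorem IV.3.** *In the Gaussian model with $\Sigma=I$, for all $d\ge1$ and $k\ge2$, every stable state satisfies*
$$\mathcal G(\mathbf y)\ge c\min\{2\log k,d\}\ge c\,\mathcal G^*.$$

The next result covers misses.

**Theorem IV.4.** *In the spherical model, suppose that $\varepsilon\le c$. For every stable state and every $s\in[\tau,1)$ (every $s\in[0,1)$ if there is no threshold),*
$$\Pr\Big(\max_jx\cdot y_j\le s\Big)\le\frac{h}{k\,\alpha(s)}\Big(\frac k\alpha\Big)^{C\varepsilon}.$$
*In particular, when there is a threshold,*
$$\frac h{1-h}\ge k\alpha\Big(\frac\alpha k\Big)^{C\varepsilon}.$$

For comparison, every cache has $\Pr(\max_jx\cdot y_j>s)\le k\alpha(s)$. If $k\ge\alpha^{-1-\delta}$, then $\log(k\alpha)\ge\delta L/(2+\delta)$, so the theorem gives $h\to1$ as $\varepsilon\to0$.

Theorems IV.2 and IV.4 are proved in App. B, and Theorem IV.3 in App. C.

### C. Convergence

When $x_t\in V_i$, the basic GRADES iteration updates
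$$y_i\leftarrow y_i+2\eta_t(x_t-y_i).\tag{4}$$
In the spherical model we normalize the result to unit length, and a miss leaves the state unchanged.

**Theorem IV.5.** *In either model, let $\eta_t=\eta_1t^{-\gamma}$ with $\eta_1>0$ and $1/2<\gamma<1$. From any initial state with distinct objects, $\mathcal C(\mathbf y_t)$ converges almost surely. Its limit is the cost of a stable accumulation point of $(\mathbf y_t)$.*

The proof is in App. D. For example, with isotropic Gaussian requests, the limiting gain of GRADES is almost surely at least $c\,\mathcal G^*$. It is at least $(1-C\varepsilon)\mathcal G^*$ when $\varepsilon\le c$.

## V. Conclusions

For isotropic Gaussian and uniform spherical requests, second-order stability forces a large cache of subexponential size to be nearly optimal, and gradient descent reaches this performance by itself.

The results concern the idealized cache with a continuous catalog. We have not computed the constants or bounded the convergence time. For isotropic Gaussian requests and $k$ exponential in $d$, we prove only a constant factor. Whether Shannon's bound is attained in that regime, and whether a constant factor holds for every covariance, are not settled here.

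## Appendix A: Proof of Lemma IV.1

We use three standard facts.

**(F1)** Marginals of log-concave functions are log-concave [22].

**(F2)** If a real variable $X$ has a log-concave density and $\mathbb EX^2=s^2$, then $\Pr(|X|\ge ts)\le Ce^{-ct}$ [23]. Hence $\mathbb EX^4\le Cs^4$, and the Paley–Zygmund inequality gives $\Pr(|X|\ge s/2)\ge c$. If also $\mathbb EX=0$, then $\mathbb EX_\pm^2\ge(\mathbb E|X|/2)^2\ge cs^2$.

**(F3)** If $\pi\propto e^{-f}\lambda$ with $f$ convex and possibly infinite, then $\operatorname{Cov}_\pi\preceq I$ [24]. Applying this to all exponential tilts gives $\mathbb E_\pi e^{z\cdot(x-\mathbb E_\pi x)}\le e^{|z|^2/2}$. Jensen's inequality on an event $A$ then yields
$$\big|\mathbb E_\pi[x\mid A]-\mathbb E_\pi x\big|^2\le2\log(1/\pi(A)).$$

Put $\ell=\log(1/m)$. Let $\Gamma=\operatorname{Cov}(x\mid V)$ have eigenvalues $v_1\ge\dots\ge v_d>0$. The set $V$ is convex, so (A1) and (F3) give
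$$v_1\le1,\qquad |a|^2\le2\ell.\tag{5}$$
For $T>0$, define $Z_T(b)=\mathbb Ee^{-\psi_b(x)/T}$. Statements involving $v_3$ assume $d\ge3$.

**Lemma A.1.** *Assume (A1) and (A2).*

*(a) If $0<\omega\le1/2$ and $T\le(1-\omega)v_3$, then $Z_T(a)\le Cm/\omega^3$.*

*(b) If (A2) holds for all unit vectors, then $Z_T(a)\le Cm$ for $T\le c_0v_1$, where $c_0\in(0,1]$ is universal.*

*Proof.* Take a unit vector $e$ for which (A2) holds, and let $v=e^\top\Gamma e$. The weights $(u\cdot e)_\pm^2$ are log-concave, and the set $\{(x,t):x\in K_t\}$ is convex. By (F1), both functions
$$M_\pm(t)=\int_{K_t}(u\cdot e)_\pm^2\,d\lambda$$
are log-concave on $[0,\infty)$. Therefore $M_\pm(t)\le M_\pm(0)e^{\beta_\pm t}$, where $\beta_\pm=M'_\pm(0)/M_\pm(0)\ge0$.

We have $M_+(0)+M_-(0)=mv$ and $M'_+(0)+M'_-(0)\le m$. Also $M_\pm(0)\ge cmv$ by (F2). It follows that
$$\min\beta_\pm\le1/v,\qquad\max\beta_\pm\le C/v.\tag{6}$$

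We now remove the weights. Fix $t$, and put $N=\lambda(K_t)/m\ge1$ and $s^2=\mathbb E[(u\cdot e)^2\mid K_t]$. Since $V\subseteq K_t$, applying (F2) on both sets gives
$$c/N\le\Pr\big(|u\cdot e|\ge\sqrt v/2\mid K_t\big)\le Ce^{-c\sqrt v/s}.$$
Thus
$$v\le Cs^2(1+\log N)^2.\tag{7}$$

For (a), choose $e$ in the span of the first three eigenvectors of $\Gamma$, orthogonal to both $a$ and $\mathbb E[u\mid K_t]$. Then $v\ge v_3$, and (F2) gives $M_\pm(t)\ge cmNs^2$ for both signs. Using the better sign in (6), and then (7), we get
$$N\le C(1+\log N)^2e^{t/v_3}.$$
Since $(1+\log N)^2\le C\sqrt N$, this implies $\log N\le C(1+t/v_3)$. Hence
$$\lambda(K_t)\le Cm(1+t/v_3)^2e^{t/v_3}.$$
Insert this bound into $Z_T(a)=\int_0^\infty\lambda(K_{Tt})e^{-t}dt$ to obtain (a).

For (b), take the first eigenvector. Adding the two signs gives $Ns^2\le v_1e^{Ct/v_1}$. By (7), $\lambda(K_t)\le Cme^{Ct/v_1}$, and the same integral proves (b). ∎

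**Lemma A.2.** *Under the assumptions of Lemma IV.1, $v_3\ge1-C\varepsilon$.*

*Proof.* Let $r$ attain the minimum in (3), and put $\kappa=\sqrt{L/r}\le\varepsilon$ and $v=v_3$. Since $\varepsilon\le c$, we have $r\ge4$ and $\kappa\le1$.

Inside the span of the first $r$ eigenvectors of $\Sigma$, choose an $(r-2)$-dimensional subspace orthogonal to the first two eigenvectors of $\Gamma$. Let $\Pi$ be its projector. Let $\Gamma_0$ be $\Gamma$ with its first two eigenvalues replaced by zero, and set
$$S=\tfrac34\Gamma_0+\kappa v\Pi\preceq2vI.$$
Let $U$ have the law of $u$ given $V$, let $z\sim N(0,S)$ be independent of it, and put $U'=U/2+z$. The covariance $\Gamma'=\Gamma/4+S$ of $U'$ satisfies
$$\Gamma'-\Gamma\preceq\kappa v\Pi,\qquad\frac{\det\Gamma'}{\det\Gamma}\ge\frac{(1+\kappa)^{r-2}}{16}.$$
Indeed, $\Gamma'=\Gamma/4$ on the first two eigenvectors. On their orthogonal complement, $\Gamma'=\Gamma+\kappa v\Pi$ and $\Gamma\preceq vI$.

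Data processing gives $\mathrm{KL}(U'\|N(0,\Gamma'))\le\mathrm{KL}(U\|N(0,\Gamma))$. So the differential entropy of $U'$ exceeds that of $U$ by at least $\frac12\log(\det\Gamma'/\det\Gamma)$. Since $\mathrm{KL}(a+U\|\lambda)=\ell$, it follows that
$$\mathrm{KL}(a+U'\|\lambda)\le\ell+\log4-\frac{r-2}2\Big(\log(1+\kappa)-\frac{\kappa v}{\sigma_r^2}\Big).\tag{8}$$
By convexity and (A3),
$$\mathbb E\psi_a(a+U')\le\tfrac12\mathbb E\psi_a(a+U)+\tfrac12\mathbb E\psi_a(a+2z)\le12vL.$$
Lemma A.1(a) and the Gibbs variational inequality at $T=v/2$ now give
$$\ell-C\le-\log Z_{v/2}(a)\le\mathrm{KL}(a+U'\|\lambda)+24L.$$
Together with (8), this yields $\log(1+\kappa)-\kappa v/\sigma_r^2\le C\kappa^2$. Hence $v\ge\sigma_r^2(1-C\kappa)\ge1-C\varepsilon$. ∎

**Lemma A.3.** *Assume (A1) and (A2). If $0<\omega\le1/2$ and $1/2\le T\le(1-\omega)v_3$, then*
$$\log Z_T(0)\le-\ell+\frac{1-T}{T^2}\,\ell+C\log\frac1\omega+C\sqrt{\ell\log\frac1\omega}.$$

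*Proof.* Let $F=\log Z_T$ and $\pi_b\propto e^{-\psi_b/T}\lambda$. Differentiation and (F3) give
$$\nabla F(b)=\frac{\mathbb E_{\pi_b}x-b}T,\qquad\nabla^2F(b)=\frac{\operatorname{Cov}_{\pi_b}}{T^2}-\frac IT\preceq\frac{1-T}{T^2}I.\tag{9}$$
By Lemma A.1, $F(a)\le-\ell+C\log(1/\omega)$ and $\pi_a(V)\ge c\omega^3$. Conditioned on $V$, the laws $\pi_a$ and $\lambda$ agree and have mean $a$. Thus (F3) gives $|\nabla F(a)|\le C\sqrt{\log(1/\omega)}$. Apply Taylor's formula from $a$ to $0$ and use (5). ∎

*Proof of Lemma IV.1.* Take $\omega=\varepsilon$ and $T=(1-\varepsilon)v_3$, which lies in $[1-C\varepsilon,1]$ by Lemma A.2. By (3), $\log(1/\varepsilon)\le\log L\le\varepsilon^2L$. Lemma A.3 therefore gives
$$\log Z_T(0)\le-(1-C\varepsilon)\ell+C\varepsilon L.$$
Finally, $\mathbb Ee^{-\psi}\le Z_T(0)^T$ by Jensen's inequality. ∎

## Appendix B: Proofs of Theorems IV.2 and IV.4

Let $w_1,\dots,w_k$ be any vectors, and let $z$ be centered Gaussian with covariance at most $sI$. Then
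$$\mathbb E\max_j\big(z\cdot w_j-|w_j|^2/2\big)\le s\log\sum_j\mathbb Ee^{(z\cdot w_j-|w_j|^2/2)/s}\le s\log k.\tag{10}$$

*Proof of Theorem IV.2.* Take $\psi$ from (1), and let $a=y_i$ and $w_j=y_j-a$. Then $\psi_a(a+u)=\max_j(u\cdot w_j-|w_j|^2/2)$, so $V=V_i$, and (10) gives (A3). The gradient with respect to $y_i$ is $-2\int_Vu\,d\lambda$, which gives (A1).

When $y_i$ moves in a unit direction $e$, the face $F_{ij}$ between $V_i$ and $V_j$ moves outward at speed $u\cdot e/|w_j|$. When $t$ increases, the same face of $K_t$ moves at speed $1/|w_j|$. Writing $\lambda(x)$ for the density, the second derivative of $\mathcal C$ in this direction is therefore
$$2m-2\sum_{j\ne i}\int_{F_{ij}}\frac{(u\cdot e)^2}{|w_j|}\lambda(x)\,dS=2m-2\,\frac d{dt}\Big|_{0^+}\int_{K_t}(u\cdot e)^2d\lambda.$$
So (A2) holds for every unit vector $e$.

Apply Lemma IV.1 to a cell of mass at most $1/k$. We obtain
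$$\mathbb Ee^{-\psi}\le k^{-1+C\varepsilon}.\tag{11}$$
Jensen's inequality and (2) give the bounds on the gain. They also give $\mathbb Ee^{-\psi}\ge1/k$, so applying the lemma to an arbitrary cell yields $m\ge k^{-1-C\varepsilon}$.

If $\psi'$ corresponds to $\mathbf y'$, then (2), (11) and the Cauchy–Schwarz inequality give $\mathbb Ee^{(\psi'-\psi)/2}\le k^{C\varepsilon}$. The two service costs differ by $2(\psi'-\psi)$, so Markov's inequality finishes the proof. ∎

*Proof of Theorem IV.4.* Represent a request as $x/|x|$ with $x\sim N(0,I)$, and extend the cells to cones. Put
$$f(x)=\max\Big\{\tau|x|,\ \max_jx\cdot y_j\Big\},$$
omitting the first term if there is no threshold. The function $f$ is convex, and $\mathcal C=2-2\,\mathbb Ef/\mathbb E|x|$. We use the cap bound $\alpha(s)\le e^{-s^2d/2}$ for $0\le s<1$ [25]. It gives $\tau^2d\le2\log(1/\alpha)$, and hence $\tau\le1/2$ when $\varepsilon\le c$.

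Choose a cell $V=V_i$ of mass $m\le h/k$. The first-order condition on the sphere says that $\mathbb E[x\mid V]=\rho y_i$ for some $\rho$. We have $\rho>0$. With a threshold, this follows from $x\cdot y_i\ge\tau|x|$ on $V$. Without one, it follows from $x\cdot(y_i-y_j)\ge0$ on $V$ for any $j\ne i$. Set
$$a=\rho y_i,\qquad\psi=\rho f-\rho^2/2.$$
Then $\psi_a=\rho(f-x\cdot y_i)\ge0$ vanishes exactly on $V$, and (A1) holds.

Move $y_i$ along the great circle with unit tangent $e\perp y_i$. Differentiating the moving boundary as above, the second derivative of $\mathbb Ef$ is
$$\frac d{dt}\Big|_{0^+}\int_{\{f-x\cdot y_i\le t\}}(x\cdot e)^2d\lambda-\rho m.$$
The last term comes from the acceleration $-y_i$. Stability makes this expression nonpositive. Since $u\cdot e=x\cdot e$, rescaling $t$ by $\rho$ gives (A2).

For (A3), the terms of $\psi_a(a+z)$ that come from objects are covered by (10) with $w_j=\rho(y_j-y_i)$. The threshold term is at most
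$$\rho\big(\tau|z|+|z\cdot y_i|-\rho/2\big)\le\tau^2|z|^2+(z\cdot y_i)^2.$$
Thus $\mathbb E\psi_a(a+z)\le s(\log k+\tau^2d+1)\le3sL$.

Since $k/h\le e^L$, Lemma IV.1 gives $\mathbb Ee^{-\psi}\le(h/k)e^{C\varepsilon L}$. The event $|x|\le\sqrt d$ has probability at least $1/2$ and is independent of $x/|x|$. If it occurs and $\max_j y_j\cdot x/|x|\le s$, then
$$\psi\le\rho s\sqrt d-\rho^2/2\le s^2d/2.$$
By Markov's inequality, the probability in the theorem is at most $2e^{s^2d/2}(h/k)e^{C\varepsilon L}$. Use the cap bound, and absorb the factor $2$ using $\varepsilon L\ge1$. The case $s=\tau$ gives the bound on the odds. ∎

## Appendix C: Proof of Theorem IV.3

Here $\Sigma=I$, the state is stable, and $\psi$ is given by (1). Let $m_j=\lambda(V_j)$. As shown in App. B, each object satisfies (A1), and satisfies (A2) in all directions. Consequently,
$$\mathcal G=\sum_jm_j|y_j|^2,\qquad\log Z_T(b)\ge-\frac{\mathcal G+|b|^2}{2T},\tag{12}$$
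where the second relation is Jensen's inequality.

When $k$ is exponentially large, Lemma A.2 is unavailable. The next two lemmas replace it.

**Lemma C.1.** *For every $b_0$, the function $T\mapsto T^{-d/2}Z_T(e^{T/2}b_0)$ is nonincreasing.*

*Proof.* On $V_j$,
$$2\psi_b(x)-(x-b)\cdot\nabla\psi_b(x)=(x-y_j)\cdot(y_j-b)=\psi_b(x)-\psi_b(y_j).$$
This quantity has zero $\lambda$-mean on $V_j$, and $e^{-\psi_b/T}$ is a decreasing function of it. Its mean under $\pi_b\propto e^{-\psi_b/T}\lambda$ is therefore nonpositive.

Integration by parts gives $\mathbb E_{\pi_b}[(x-b)\cdot(\nabla\psi_b/T+x)]=d$. Since $(x-b)\cdot x\ge(x-b)\cdot b$, we obtain
$$2\,\mathbb E_{\pi_b}\psi_b\le T\big(d-b\cdot\mathbb E_{\pi_b}(x-b)\big).$$
Now $\partial_T\log Z_T=\mathbb E_{\pi_b}\psi_b/T^2$. By (9), the last inequality reads $\partial_T\log Z_T+\frac b2\cdot\nabla\log Z_T\le d/(2T)$. ∎

**Lemma C.2.** *Partition the objects into nonempty sets $I$ and $O$. Let $R=\min\{\sqrt{2\log(2|I|)},\sqrt{2d}\}$. If $|y_i-y_j|\ge2R+2$ for all $i\in O$ and $j\in I$, then $\sum_{i\in O}m_i>1/2$.*

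*Proof.* Fix $i\in O$, and let $n_j$ be the unit vector from $y_i$ to $y_j$. Given $V_i$, with probability at least $1/2$ we have $(x-y_i)\cdot n_j\le R$ for all $j\in I$. This follows from (F3), by a union bound for the first value of $R$ and by Markov's inequality for the second. The open unit ball around such an $x$ avoids all cells of $I$.

Thus $U=\bigcup_{i\in O}V_i$ contains the unit neighborhood of a set of mass at least $\lambda(U)/2$. Write $\lambda(U)=\Phi(z)$, where $\Phi$ is the normal distribution function. By Gaussian isoperimetry [26], taking a unit neighborhood increases $\Phi^{-1}$ of the mass by at least $1$. Hence $\Phi(z-1)\ge\Phi(z)/2$.

For $z\le0$, log-concavity gives $\Phi(z-1)/\Phi(z)\le\Phi(-1)/\Phi(0)<1/2$. So $z>0$. ∎

*Proof of Theorem IV.3.* Put $J=\mathcal G+1$.

*Step 1: objects of small norm have large cells.* We claim that there are universal $c_1,C_1$ such that every object $a$, with cell mass $m=e^{-\ell}$, satisfies
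$$J+|a|^2\le c_1d\quad\Longrightarrow\quad\ell\le C_1J.\tag{13}$$
The hypothesis forces $d\ge1/c_1$. Since Gaussians maximize entropy at fixed covariance,
$$\ell\ge\tfrac12\sum_j(v_j-1-\log v_j).\tag{14}$$

Let $T_1=c_0e^{-2}$. Suppose that $v_1\le e^{-2}$, and put $T_0=c_0v_1$ and $b=e^{(T_1-T_0)/2}a$. By (14), $m\le(ev_1)^{d/2}$. Lemmas C.1 and A.1(b) give
$$Z_{T_1}(b)\le(T_1/T_0)^{d/2}Cm\le Ce^{-d/2}.$$
Since $|b|^2\le2|a|^2$, this contradicts (12) if $c_1$ is small.

So $v_1>e^{-2}$. Lemma A.1(b) and (12) at $T_1$ now give $\ell\le C(J+|a|^2)\le Cc_1d$. For small $c_1$, (14) then forces $v_3\ge0.95$. Apply Lemma A.3 with $T=0.9$ and $\omega=0.05$, and use (12):
$$\mathcal G/1.8\ge\tfrac78\ell-C-C\sqrt\ell.$$
This proves (13).

*Step 2: counting the objects.* Suppose that $J\le c_2d$, where $c_2$ is a sufficiently small universal constant. Let $I=\{j:|y_j|^2\le c_1d/2\}$, and let $O$ be its complement. By (12), the cells of $O$ have total mass at most $1/2$.

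By (13) and (5), $|I|\le e^{C_1J}$, and $|y_j|^2\le2C_1J$ for $j\in I$. The distance between the two groups is thus at least
$$\sqrt{c_1d/2}-\sqrt{2C_1J}\ge2\sqrt{2\log(2|I|)}+2.$$
Lemma C.2 shows that $O$ is empty, so $\log k\le C_1J$. Including the case $J>c_2d$, we have proved
$$\mathcal G+1\ge c\min\{\log k,d\}.\tag{15}$$

*Step 3: bounded parameters.* By (15), it remains to prove $\mathcal G\ge c$ when $\min\{k,d\}$ is bounded by a universal constant. Restricting to a subspace that contains all objects preserves the gain and stability. We may therefore assume that $d$ is bounded.

Let $a$ be an object of minimum norm, so that $|a|^2\le\mathcal G$. Since $k\ge2$ and $\sum_jm_jy_j=0$,
$$0<B:=\sum_jm_j|y_j-a|^2=2\,\mathbb E\psi_a=\mathcal G+|a|^2\le2\mathcal G.$$
Put $R_0=10+4\sqrt d$. On a ball, the Lipschitz constant of a nonnegative convex function is bounded by a constant times its integral over a larger ball. Hence $|\nabla\psi_a|\le CB$ on the ball of radius $R_0$ about the origin. Near $y_j$ this gradient equals $y_j-a$, so $|y_j|<R_0$ implies $|y_j-a|\le CB$.

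If $\mathcal G$ is below a small universal constant, these objects all have norm at most $1$. The remaining cells have total mass at most $\mathcal G/R_0^2\le1/2$, so Lemma C.2 shows that there are none. Then $0<B\le C^2B^2$, which gives $\mathcal G\ge B/2\ge c$. ∎

## Appendix D: Proof of Theorem IV.5

In this appendix, constants may depend on the model, on $k$ and on the learning rates. Let $g$ be the gradient of $\mathcal C$, taken on the product of spheres in the spherical model. Write $\mathbb E_t$ for expectation given the past. Objects remain distinct almost surely, because the law of an updated position has no atoms. Moreover,
$$\mathbf y_{t+1}-\mathbf y_t=-\eta_t\big(g(\mathbf y_t)+\zeta_t\big)+O(\eta_t^2),\qquad\mathbb E_t\zeta_t=0.\tag{16}$$
The remainder is zero in the Gaussian model and uniform in the spherical model.

*Step 1: descent.* Keeping the assignment of requests fixed gives an upper bound on the new cost. Hence
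$$\mathbb E_t\,\mathcal C(\mathbf y_{t+1})\le\mathcal C(\mathbf y_t)-\eta_t|g(\mathbf y_t)|^2+C\eta_t^2\big(1+\mathcal C(\mathbf y_t)\big).$$
A nonnegative process with $\mathbb E_tX_{t+1}\le X_t+C\eta_t^2(1+X_t)$ converges almost surely when $\sum\eta_t^2<\infty$ [27]. So $\mathcal C(\mathbf y_t)$ converges. Taking expectations and summing also gives
$$\sum_t\eta_t\,\mathbb E|g(\mathbf y_t)|^2<\infty.\tag{17}$$

*Step 2: boundedness in the Gaussian model.* Let $\|z\|=|\Sigma^{-1/2}z|$, and let $D$ be a large constant. Call a nonempty index set $S$ *detached* if $A:=\min_{i\in S}\|y_i\|\ge D$ and $\|y_j\|\le A-D$ for all $j\notin S$. For such a set, the union $U$ of its cells satisfies
$$\int_U(\|x\|-A)\,d\lambda\le0.\tag{18}$$
Indeed, $U$ contains the $\|\cdot\|$-ball of radius $R=\sigma_dD/2$ around an object of norm $A$. Inside it is a unit ball on which $\|x\|\le A-R+2$, and this contributes at most $-ce^{-(A-R+2)^2/2}$. The positive part of the integral is at most $CA^de^{-A^2/2}$. Since $A\ge2R$, (18) holds for large $D$.

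Consider the compact convex set
$$\mathcal K=\Big\{\mathbf z:\ \sum_{i\in S}\|z_i\|\le D\sum_{j=1}^{|S|}(k-j+1)\ \text{ for all nonempty }S\Big\}.$$
Let $\mathbf z$ minimize $\sum_i\|y_i-z_i\|^2$ over $\mathcal K$, and call the minimum $P(\mathbf y)$. The optimality conditions give
$$y_i-z_i=\sum_{S\ni i}\mu_S\,z_i/\|z_i\|,$$
with multipliers $\mu_S\ge0$ supported on the tight constraints.

If $S$ is tight, comparison with the constraints for $S\setminus\{i\}$ and $S\cup\{j\}$ gives $\|z_i\|\ge D(k-|S|+1)$ for $i\in S$, and $\|z_j\|\le D(k-|S|)$ for $j\notin S$. The tight sets are therefore nested. Passing from $\mathbf z$ to $\mathbf y$ can only widen these gaps, so each tight set is detached for $\mathbf y$.

Bound the next value of $P$ using the same $\mathbf z$. The expected first-order term is at most
$$4\eta_t\sum_S\mu_S\sum_{i\in S}\int_{V_i}(\|x\|-\|y_i\|)\,d\lambda,$$
which is nonpositive by (18). Thus $\mathbb E_tP(\mathbf y_{t+1})\le P(\mathbf y_t)+C\eta_t^2(1+P(\mathbf y_t))$, and the trajectory is almost surely bounded.

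*Step 3: reduction to a local claim.* Let $t_1=1$, and let $t_{n+1}$ be the first time such that $\sum_{t_n\le t<t_{n+1}}\eta_t\ge n$. Then $t_n^{1-\gamma}\sim cn^2$. Hence $t_{n+1}/t_n\to1$ and $\log(1/\eta_{t_n})=O(\log n)$. Put
$$S_n=\sum_{t_n\le t<t_{n+1}}\eta_t|g(\mathbf y_t)|^2.$$

We claim that each state $\mathbf y^*$ that is not stable has a neighborhood $\mathcal U$ such that, for large $n$,
$$\mathbb E_{t_n}S_n\ge c/n\quad\text{whenever }\mathbf y_{t_n}\in\mathcal U.\tag{19}$$
From here on, constants may also depend on $\mathbf y^*$.

The claim implies the theorem. Countably many such neighborhoods cover the states that are not stable. By (17) and (19), almost surely each of them satisfies $\sum_nn^{-1}\mathbf 1\{\mathbf y_{t_n}\in\mathcal U\}<\infty$. If the bounded sequence $(\mathbf y_{t_n})$ had no stable accumulation point, finitely many of them would contain all its late terms. This would contradict $\sum1/n=\infty$.

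To prove (19), take a small ball $\mathcal B$ of radius $2r_0$ around $\mathbf y^*$, and let $\mathcal U$ be the concentric ball of radius $r_0$. Up to the exit from $\mathcal B$, the accumulated noise and remainder in (16) over window $n$ tend to zero in probability, uniformly in the starting state. This is because $\sum_{t\ge t_n}\eta_t^2\to0$. Outside an event of probability $o(1)$, an exit during the window therefore forces $\sum\eta_t|g(\mathbf y_t)|\ge r_0/2$. By the Cauchy–Schwarz inequality, it forces $S_n\ge c/n$.

If $|g|\ge c$ at all states of $\mathcal B$ with distinct objects, then staying in $\mathcal B$ also gives $S_n\ge c/n$. This covers noncritical states with distinct objects.

It also covers states with equal objects. Near such a state, one member $i$ of a colliding group has a cell of mass at least $c$. Let $j$ be another member, and put $e=(y_i-y_j)/|y_i-y_j|$. On $V_i$ we have $(x-y_i)\cdot e\ge-|y_i-y_j|/2$. Thin slabs have uniformly small mass, so $\mathbb E[(x-y_i)\cdot e\,;V_i]\ge c$ when $r_0$ is small. On the sphere, $e$ is within $O(r_0)$ of a tangent vector. In both models it follows that $|g|\ge c$.

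*Step 4: saddles.* It remains to show that an exit has probability at least $c$ when $\mathbf y^*$ is critical, has distinct objects, and has a Hessian $H$ with a negative eigenvalue. On the sphere, use coordinates given by projection onto the tangent space at $\mathbf y^*$.

Run two independent copies from $\mathbf y_{t_n}$, with requests $x_t$ and $x'_t$. Split their difference as $\delta=\delta_-+\delta_+$, along the negative and nonnegative eigenspaces of $H$. Put $\eta=\eta_{t_n}$ and $\Xi=1+|x_t|^2+|x'_t|^2$, and write $\Delta$ for a one-step increment. For large $n$, while both copies are in $\mathcal B$,
$$\mathbb E_t\Delta\delta=-\eta_t(H\delta+w)+O(\eta^2),\qquad|\Delta\delta|^2\le C\eta^2\Xi,\qquad\mathbb E_t|\Delta\delta_-|^2\ge c\eta^2.$$
Here $|w|\le\epsilon_0|\delta|$, where $\epsilon_0\to0$ as $r_0\to0$. The last bound holds because every cell has nonempty interior, so the stochastic gradient has positive variance in every direction near $\mathbf y^*$.

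Define
$$Q(\delta)=|\delta_-|^2-\vartheta|\delta_+|^2,\qquad q=Q(\delta)/\eta,\qquad W=|\delta_-|^2+\eta.$$
Choose $\vartheta\in(0,1]$, independently of $r_0$, so that $\mathbb E_tQ(\Delta\delta)\ge c\eta^2$. While $q\ge-1$, we have $|\delta|^2\le2W/\vartheta$. Expanding $Q$ gives
$$\mathbb E_t\Delta q\ge c|\delta_-|^2+c\eta-C\epsilon_0|\delta|^2-Cr_0\eta.$$
For small $r_0$ we conclude that
$$\mathbb E_t\Delta q\ge cW,\qquad|\Delta q|\le C\sqrt W\,\Xi,\qquad W\le C.\tag{20}$$
Stop when a copy exits $\mathcal B$, when $q<-1$, or when the window ends.

The variable $\Xi$ has a finite exponential moment. By (20) and $e^{-s}\le1-s+s^2e^{|s|}$, the stopped process $e^{-\beta q}$ is a supermartingale for a small fixed $\beta>0$. It starts at $1$, so the probability of stopping with $q<-1$ is at most $e^{-\beta}$.

To bound the stopping time, let $\Psi(q)=\log(1+(q+A)^2)$ for a large constant $A$. For $q\ge-1$ and all $s$,
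$$\Psi'(q)\ge\frac1{q+A},\qquad|\Psi''(q+s)|\le\frac{4(1+s^2)}{(q+A)^2}.$$
By (20) and $q+A\le AW/\eta$,
$$\mathbb E_t\Delta\Psi\ge\frac{cW}{q+A}-\frac{CW}{(q+A)^2}\ge\frac{c\eta}{2A}.$$
At the stopping time, $\mathbb E|Q|\le C+C\sum_t\eta_t^2\le C$. Jensen's inequality then gives $\mathbb E\Psi\le C\log(1/\eta)\le C\log n$. So the expected number of steps is at most $C\log n/\eta$, whereas the window has at least $n/\eta$ steps.

One of the copies therefore exits with probability at least $1-e^{-\beta}-O(\log n/n)$. By symmetry, each exits with at least half this probability. This proves (19) and the theorem. ∎
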